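# Bandit Learning in Stackelberg Games with Unknown Followers and Smoothed Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader repeatedly observes side information, commits to a mixed strategy, and meets a best-responding follower of one of $K$ types. If she knows the utility function of every type, she can achieve $\tilde O(T^{1/2})$ regret under bandit feedback. If she does not, no-regret learning is impossible in the worst case. We show that a small amount of randomness in the side information removes this barrier. When the side information includes an observed Gaussian perturbation of the payoffs, the leader can achieve $\tilde O(T^{1/2})$ regret without knowing any player's utility function and without ever observing a type. This holds for adversarial contexts with stochastic followers, and for stochastic contexts with adversarial followers. For utilities that are linear in a $d$-dimensional context, the regret is $\tilde\Theta(\sqrt{dT})$. For a fixed number of leader actions, the leading factor is polynomial in all other parameters, including the inverse size of the perturbation. Exponential dependence on the number of leader actions is unavoidable.

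## 1 Introduction

A park service that schedules patrols is the *leader* in a Stackelberg game. It commits to a randomized schedule, and a poacher, the *follower*, responds to it. Both players' payoffs move with *side information* such as the weather, the cost of fuel, or the market price of a species. Poachers also come in several *types*, which weigh these factors differently.

Harris et al. (2024) introduced online learning in this setting. Balcan et al. (2026) obtained $\tilde O(T^{1/2})$ regret under bandit feedback by reducing the problem to linear contextual bandits. The feature vector of a strategy in their reduction lists the leader's utility against each type. To compute it, the leader must know every type's utility function exactly, in every context. A park service is unlikely to have this knowledge.

The assumption cannot simply be dropped. Bollini et al. (2026) show that if the followers' payoffs are unknown and only their actions are observed, regret can be linear even in games of constant size without contexts. The good strategies can form a tiny region, outside of which the types' responses cancel and reveal nothing about its location. They recover $\tilde O(T^{1/2})$ regret by revealing the follower's type after each round.

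**Our contributions.** We show that side information can replace both knowledge of the types and type feedback. We assume that it contains an additive Gaussian perturbation of the payoffs, of standard deviation $\sigma$. One may think of this as the daily fluctuation of publicly known prices and costs. The perturbation is the same for all types, and the types need not be separated, generic or frequent.

Let the leader have $m$ actions and the follower $n$. Suppose the leader knows only that the utility functions come from a class $\mathcal F$. We obtain regret
$$\Big(\frac{Kmn\log T}{\sigma}\Big)^{O(m)}\sqrt{T\log (2|\mathcal F|)}$$
against the best of all policies, in both settings of Balcan et al. (2026) (Theorem 3.2 and Corollary 3.4). Against a finite policy class, contexts and followers may both be adversarial (Theorem 3.3). For linear utilities the rate is $\tilde O(\sqrt{dT})$. With stochastic contexts, sublinear regret remains possible even if every follower has a new type (Section 3.3). Section 4 shows that $\sqrt{dT}$ is optimal, and that the leading factor must be polynomial in $1/\sigma$ and exponential in $m$.

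The perturbation does not make the leader's utility smooth. It is revealed before she commits, so the optimal policy uses it to place followers exactly at their points of indifference. Even a Lipschitz utility would in general give only $T^{m/(m+1)}$ regret.

Our exponent $1/2$ has two sources. First, on average over the perturbation, only polylogarithmically many strategies at each resolution are plausibly optimal. Second, a narrow region of good strategies becomes wide under a nearby perturbation, which is almost equally likely. The leader can therefore search for the region in the rounds where it is wide.

### 1.1 Related work

**Learning in Stackelberg games.** Balcan et al. (2015), Bernasconi et al. (2023), Harris et al. (2024), Personnat et al. (2025) and Balcan et al. (2026) study online learning against known types. Letchford et al. (2009) and Peng et al. (2019) learn a single unknown follower. Sessa et al. (2020) allow unknown utilities when types are observed and responses are regular with respect to a kernel. The closest work is Bollini et al. (2026), whose positive result is for type feedback, stochastic followers and no contexts. Like ours, their bound is polynomial for fixed $m$.

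**Pricing and contracts.** For one-dimensional decisions, $\tilde O(T^{1/2})$ regret against unknown stochastic types is known for piecewise linear rewards (Bacchiocchi et al., 2025) and for contextual pricing (Lykouris et al., 2025). These results rely on a monotonicity in the decision that general games lack. Feng et al. (2025) show that contextual search becomes much harder once the agent has three actions.

**Smoothed analysis.** Our model follows Spielman and Teng (2004) and the smoothed contexts of Kannan et al. (2018). In work on dispersion (Balcan et al., 2018), the comparator cannot react to the noise, whereas ours can. Our count of plausible strategies is related to the winner gap of Beier and Vöcking (2006). We use the robust value of Gan et al. (2023). Aligning the follower's payoffs with the leader's in order to absorb errors is an idea from contract design (Dütting et al., 2021).

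**Contextual bandits.** Our sampling rule combines inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) with zooming (Kleinberg et al., 2008). Krishnamurthy et al. (2020) give zooming bounds for Lipschitz rewards or for a smoothed benchmark, and we have neither. Theorem 3.1 is a decision-estimation inequality in the sense of Foster et al. (2021). The passage from it to adversarial followers is the method of Xu and Zeevi (2023) and Liu et al. (2025).

## 2 Preliminaries

Let $m,n,T\ge2$ and $\sigma\in(0,1]$. We write $\Delta_m$ for the simplex of leader mixed strategies, and $\mathrm{osc}(y)=\max_iy_i-\min_iy_i$. A *game* is a tuple $\mathbf u=(u,u_1,\dots,u_K)$ of functions $\mathcal Z\times[m]\times[n]\to[-1,1]$. These are the utilities of the leader and of the $K$ follower types.

**Definition 2.1 (Smoothed side information).** In round $t$, a context $z_t\in\mathcal Z$ and a type $k_t\in[K]$ are chosen. Then $c_t\in\mathbb R^m$ and $G_t\in\mathbb R^{m\times n}$ are drawn with fresh independent $N(0,\sigma^2)$ entries. The side information is $s_t=(z_t,c_t,G_t)$. If the players take actions $(a,b)$, the leader receives $u(z_t,a,b)+c_t(a)$ and the follower receives $u_{k_t}(z_t,a,b)+G_t(a,b)$.

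The leader sees $s_t$ and commits to $x_t\in\Delta_m$. The follower plays a best response $b_t$, and the leader plays $a_t\sim x_t$. She observes $b_t$ and her own payoff, but never $k_t$. The only feedback our algorithms use is a random sign $r_t\in\{-1,1\}$ with mean $u(z_t,a_t,b_t)$, which the leader generates from her payoff.

Ties are broken in the leader's favor, which gives the strongest benchmark. Our algorithms play on a fixed finite grid, where ties have probability zero, so their guarantees hold under any tie-breaking rule.

**Definition 2.2 (Regret).** Let $f_t(x)$ be the leader's expected payoff from committing to $x$, given $s_t$ and $k_t$. For a policy $\pi$ mapping side information to $\Delta_m$, let
$$R(T,\pi)=\mathbb E\sum_{t=1}^T\big[f_t(\pi(s_t))-f_t(x_t)\big].$$
The regret $R(T)$ is the supremum of $R(T,\pi)$ over all measurable policies.

Throughout, $C_0$ and then $C_1$ are sufficiently large absolute constants, and
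$$\lambda=C_0\ln(KmnT/\sigma),\qquad A=(Kmn\lambda/\sigma)^{C_1m},\qquad\varepsilon=e^{-2m\lambda}.$$

**Assumption 2.3.** The leader knows $\sigma$, $T$ and a finite class $\mathcal F$ of games. Some member of $\mathcal F$ is within $\varepsilon$ of the true game in the supremum norm.

A *model* $M=(U,\mu)$ describes a single round. It consists of a leader matrix $U\in[-1,1]^{m\times n}$ and a finitely supported distribution $\mu$ over follower matrices $V\in[-1,1]^{m\times n}$. It is a *$K$-type model* if $\mu$ has at most $K$ atoms. A game $\mathbf u$, a type distribution $p\in\Delta_K$ and a context $z$ determine a $K$-type model $M(\mathbf u,p,z)$.

**Definition 2.4 (Plausible strategies).** Fix $(c,G)$ and $\tau\ge0$. Let $B_V^\tau(x)$ be the set of actions $b$ for which $x^\top(V+G)e_b$ is within $\tau$ of its maximum. The leader's optimistic and pessimistic utilities are
$$f_M^{+\tau}(x)=c^\top x+\mathbb E_{V\sim\mu}\max_{b\in B_V^\tau(x)}x^\top Ue_b+\tau,$$
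$$f_M^{-\tau}(x)=c^\top x+\mathbb E_{V\sim\mu}\min_{b\in B_V^\tau(x)}x^\top Ue_b-\tau.$$
Her actual utility is $f_M=f_M^{+0}$, with maximum $\mathrm{OPT}_M$. The *robust value* is $v_M^\tau=\sup_xf_M^{-\tau}(x)$. The set of *$\tau$-plausible* strategies is $Y_M^\tau=\{x:f_M^{+\tau}(x)\ge v_M^\tau\}$.

## 3 A reduction to online regression

Our algorithms maintain a belief $\nu$, a finitely supported distribution over $K$-type models, and pass it to Algorithm 1. That algorithm works at several resolutions. Let $\Lambda=\lambda+2$ and $S=\lceil\log_{2n}T\rceil$, and define
$$\tau_j=\frac{\sigma}{mn^2\lambda}(2n)^{j-S},\qquad q_j=\Big\lceil\frac{2m\Lambda}{\tau_j}\Big\rceil,\qquad\Gamma_j=\{x\in\Delta_m:q_jx\in\mathbb Z^m\}.$$
Every strategy is within $\ell_1$ distance $\tau_j/(2\Lambda)$ of $\Gamma_j$. The leader plays in $\Gamma=\Gamma_0\cup\dots\cup\Gamma_S$, which has at most $e^{m\lambda}$ points. The $\alpha$-quantile of a random variable $X$ is the least $y$ with $\Pr(X\le y)\ge\alpha$.

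> **Algorithm 1: Multiscale inverse gap weighting**
>
> **Input:** a belief $\nu$, a perturbation $(c,G)$ and $\gamma\in[1,T]$. Below, $M\sim\nu$.
>
> 1. Let $L(x)$ be the $\frac12$-quantile of $f_M(x)$. For $1\le j\le S$, let $Q_j$ be the $\frac34$-quantile of $v_M^{\tau_j}$. Put $Q_{S+1}=-\infty$.
> 2. For $0\le j<S$, let $\mathcal T_j=\{x\in\Gamma_j:\nu(x\in Y_M^{\tau_{j+2}})\ge\frac14\}$. Put $\mathcal T_S=\Gamma_S$.
> 3. For each $0\le j\le S$ and $x\in\mathcal T_j$, add probability
> $$\frac1{(S+1)|\mathcal T_j|+\gamma g_j(x)}\quad\text{to }x,\qquad\text{where }g_j(x)=\frac{\tau_j}2+[Q_{j+1}-L(x)]_+.$$
> 4. Put the remaining probability on a maximizer of $L$ over $\Gamma$. Sample a strategy from the resulting distribution.

Each level receives probability at most $1/(S+1)$, so this is a distribution. Our main technical result bounds its regret by the squared prediction error of the belief.

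**Theorem 3.1.** *Fix a belief $\nu$ and any model $M^*$. Draw $(c,G)$ as in Definition 2.1, draw $x$ from Algorithm 1, and independently draw $M\sim\nu$. Then*
$$\mathbb E\big[\mathrm{OPT}_{M^*}-f_{M^*}(x)\big]\le\frac A\gamma+A\gamma\,\mathbb E\big(f_M(x)-f_{M^*}(x)\big)^2.$$

Here is the idea. Suppose that some model has a strategy $x^\circ$ which is much better than the belief suggests. Shift the follower's payoffs by about $\tau_j$ toward the actions that the leader prefers at $x^\circ$. In that model, all strategies within about $\tau_j$ of $x^\circ$ are now good.

As $j$ grows, the grid point nearest to $x^\circ$ eventually enters $\mathcal T_j$. Consider the first such level. The point is played there, because it lies in $\mathcal T_j$. The belief still predicts a low value for it, because it was implausible one level below. This is a prediction error under the shifted perturbation, and a change of measure charges the regret to that error. Exploration is cheap because the sets $\mathcal T_j$ are small on average. The proofs for this section are in Appendix A.

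### 3.1 Adversarial contexts and stochastic followers

Suppose that the contexts are chosen adaptively, and that each type is drawn afresh from an unknown $p^*\in\Delta_K$. Let $\mathcal P=\{p\in\Delta_K:Tp\in\mathbb Z^K\}$ and
$$\Xi=\ln|\mathcal F|+K\ln(T+1).$$
The leader starts with the uniform distribution $\rho_1$ on $\mathcal F\times\mathcal P$. In round $t$ she runs Algorithm 1 with $\gamma=\max\{1,\sqrt{T/\Xi}\}$, taking as her belief the law of $M(\mathbf u,p,z_t)$ under $\rho_t$. She then updates
$$\rho_{t+1}(\mathbf u,p)\propto\rho_t(\mathbf u,p)\exp\Big(-\tfrac14\big(f_{M(\mathbf u,p,z_t)}(x_t)-c_t^\top x_t-r_t\big)^2\Big).$$

**Theorem 3.2.** *Under Assumption 2.3, with adversarial contexts and stochastic followers, this algorithm has regret $R(T)=O(A\sqrt{T\Xi})$.*

### 3.2 Stochastic contexts and adversarial followers

Against adversarial followers there is no fixed model to estimate. However, any mixture of the types of one game is still a $K$-type model, so Theorem 3.1 continues to apply. Replacing the update above by a minimax update gives the following result.

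**Theorem 3.3.** *Suppose that the true game lies in $\mathcal F$, and let $\Pi$ be a finite class of policies. There is an algorithm such that, for every adaptive adversary choosing both $z_t$ and $k_t$,*
$$\max_{\pi\in\Pi}R(T,\pi)=O\Big(A\sqrt{T\ln(3|\mathcal F||\Pi|)}\Big).$$

When the contexts are stochastic, the best of all policies is determined by the game and the empirical type distribution. A small class $\Pi$ therefore suffices.

**Corollary 3.4.** *Suppose that the contexts are i.i.d. from an unknown distribution, and that the types form an arbitrary sequence fixed in advance. Under Assumption 2.3, there is an algorithm with $R(T)=O(A\sqrt{T\Xi})$.*

### 3.3 Linear utilities and unboundedly many types

Let $\mathcal Z\subseteq\mathbb R^d$ be known. Call a game *linear* if each of its payoff entries is a linear function of $z$. The linear functions bounded by $1$ on $\mathcal Z$ form the unit ball of a normed space of dimension at most $d$. They therefore have an $\varepsilon$-net of size $(3/\varepsilon)^d$, and Assumption 2.3 holds with $\ln|\mathcal F|\le(K+1)mnd\ln(3/\varepsilon)$.

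**Corollary 3.5.** *In a linear game in which all utilities are unknown, the regret in both settings is at most $(Kmn\log T/\sigma)^{O(m)}\sqrt{dT}$.*

Balcan et al. (2015) show that learning is impossible against unboundedly many adversarial types. Smoothing removes this barrier too, although we obtain a slower rate.

**Theorem 3.6.** *Consider an unknown linear game with i.i.d. contexts and $T$ followers fixed in advance, all of whom may have different types. There is an algorithm with $R(T)\le(mn\log T/\sigma)^{O(m)}\sqrt d\,T^{1-1/(m+3)}$.*

## 4 Lower bounds

The following bounds use i.i.d. contexts and i.i.d. followers. An adversary can simulate either, so they apply to both settings. They hold even if the leader knows her own utility.

**Theorem 4.1.** *In each case below, every algorithm incurs the stated regret on some instance.*

*(a) For linear games with $m=n=2$, $K=3$, any $\sigma\in(0,1]$ and $T\ge d$, the regret is $\Omega(\sqrt{dT})$.*

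*(b) With one context, $m=n=K=2$, $|\mathcal F|=2T$ and $\sigma\le1/(100T^2)$, the regret is $\Omega(T)$.*

*(c) With one context, even $m\ge4$, $n=m+2$, $K=1$, $|\mathcal F|=\binom m{m/2}\ge2T$ and $\sigma\le1/(8m^3)$, the regret is $\Omega(T)$.*

Part (a) shows that Corollary 3.5 is tight in $d$ and $T$ up to logarithmic factors. By (b), the factor $A$ must grow polynomially in $1/\sigma$. By (c), it must grow exponentially in $m$. These two parts adapt the hidden-region constructions of Bollini et al. (2026) and Peng et al. (2019).

## 5 Conclusion

With smoothed side information, a leader can achieve $\tilde O(T^{1/2})$ regret under bandit feedback without knowing the followers' utilities. The result is statistical: our algorithms enumerate $\mathcal F$ and are not computationally efficient. We have not determined the optimal powers of $K$ and $1/\sigma$, or the optimal exponent in Theorem 3.6. We also do not know whether the rate $T^{1/2}$ persists when only the follower's payoffs are perturbed.

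## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- F. Bacchiocchi, M. Castiglioni, A. Marchesi and N. Gatti. Regret minimization for piecewise linear rewards: contracts, auctions, and beyond. arXiv:2503.01701, 2025.
- M.-F. Balcan, A. Blum, N. Haghtalab and A. Procaccia. Commitment without regrets: online learning in Stackelberg security games. EC, 2015.
- M.-F. Balcan, T. Dick and E. Vitercik. Dispersion for data-driven algorithm design, online learning, and private optimization. FOCS, 2018.
- M.-F. Balcan, M. Bernasconi, M. Castiglioni, A. Celli, K. Harris and Z. S. Wu. Nearly-optimal bandit learning in Stackelberg games with side information. ICLR, 2026.
- R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput., 2006.
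- M. Bernasconi et al. Optimal rates and efficient algorithms for online Bayesian persuasion. ICML, 2023.
- M. Bollini, F. Bacchiocchi, S. Coutts, M. Castiglioni and A. Marchesi. Learning in Bayesian Stackelberg games with unknown follower's types. arXiv:2602.00771, 2026.
- P. Dütting, T. Roughgarden and I. Talgam-Cohen. The complexity of contracts. SIAM J. Comput., 2021.
- Y. Feng, M. Ma, B. Peng and Z. Wan. Contextual search in principal-agent games: the curse of degeneracy. arXiv:2510.18567, 2025.
- D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- J. Gan, M. Han, J. Wu and H. Xu. Robust Stackelberg equilibria. EC, 2023.
- K. Harris, Z. S. Wu and M.-F. Balcan. Regret minimization in Stackelberg games with side information. NeurIPS, 2024.
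- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.
- R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.
- A. Krishnamurthy, J. Langford, A. Slivkins and C. Zhang. Contextual bandits with continuous actions: smoothing, zooming, and adapting. JMLR, 2020.
- J. Letchford, V. Conitzer and K. Munagala. Learning and approximating the optimal strategy to commit to. SAGT, 2009.
- H. Liu, C.-Y. Wei and J. Zimmert. Decision making in hybrid environments: a model aggregation approach. arXiv:2502.05974, 2025.
- T. Lykouris, S. Nietert, P. Okoroafor, C. Podimata and J. Zimmert. Contextual dynamic pricing with heterogeneous buyers. arXiv:2512.09513, 2025.
- B. Peng, W. Shen, P. Tang and S. Zuo. Learning optimal strategies to commit to. AAAI, 2019.
- G. Personnat, T. Lin, S. Hossain and D. Parkes. Learning to play multi-follower Bayesian Stackelberg games. arXiv:2510.01387, 2025.
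- P. G. Sessa, I. Bogunovic, M. Kamgarpour and A. Krause. Learning to play sequential games versus unknown opponents. NeurIPS, 2020.
- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. J. ACM, 2004.
- Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. ICML, 2023.

## A Appendix for Section 3: A reduction to online regression

We write $X\lesssim X'$ if $X\le(Kmn\lambda/\sigma)^{Cm}X'$ for an absolute constant $C$. For $y\in\mathbb R^n$, let $G\oplus y=G+\mathbf 1y^\top$. This adds $y_b$ to the follower's payoff from action $b$. We display the dependence on $G$ when needed, and $c$ is held fixed in all comparisons.

Let $\mathcal G$ be the event that $c$ and every column of $G$ have oscillation at most $\lambda$. It is invariant under $G\mapsto G\oplus y$, and $\Pr(\mathcal G^c)\le4mne^{-\lambda^2/8}\le T^{-2}$. The regret of a round is at most $2+\mathrm{osc}(c)$. By Cauchy–Schwarz, any event of probability at most $T^{-2}$ therefore contributes $O(\sqrt m/T)$ to its expectation.

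We also use the standard fact that $H$ affine functions on $\mathbb R^k$ have at most $\sum_{i\le k}2^i\binom Hi\le(2H+1)^k$ sign vectors in $\{-,0,+\}^H$.

### A.1 Shifting the follower's payoffs

**Lemma A.1.** *On $\mathcal G$, suppose that $\Lambda\|x-x'\|_1+\mathrm{osc}(y)\le\delta$ and $\tau'=\tau+\delta+\eta$, where $\tau,\eta\ge0$. Then*
$$f_M^{+\tau}(x';G\oplus y)\le f_M^{+\tau'}(x;G)-\eta,\qquad f_M^{-\tau}(x';G\oplus y)\ge f_M^{-\tau'}(x;G)+\eta.$$

*Proof.* We have $|w^\top(x-x')|\le\frac12\mathrm{osc}(w)\|x-x'\|_1$ for every $w\in\mathbb R^m$. So the payoff difference between any two follower actions changes by at most $\delta$, and $B_V^\tau(x';G\oplus y)\subseteq B_V^{\tau'}(x;G)$. The leader's payoff against any fixed action also changes by at most $\delta$. Both claims now follow from Definition 2.4. ∎

Given $M$ and $x$, rank the follower's actions in increasing order of $x^\top Ue_b$, breaking ties by index. This gives a rank vector $\kappa\in\mathbb R^n$, a permutation of $(0,\dots,n-1)$. Let $\mathcal K_M$ be the set of rank vectors that occur. Counting sign vectors gives $|\mathcal K_M|\le n^{2m}$. The polytopes
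$$X_\kappa=\{x\in\Delta_m:x^\top Ue_b\le x^\top Ue_{b'}\text{ whenever }\kappa_{b'}=\kappa_b+1\},\qquad\kappa\in\mathcal K_M,$$
cover $\Delta_m$ and do not depend on $(c,G)$.

**Lemma A.2.** *If $x\in X_\kappa$ and $h>\tau+\tau'$, then $f_M^{-\tau}(x;G\oplus h\kappa)+\tau\ge f_M^{+\tau'}(x;G)-\tau'$.*

*Proof.* Let $b\in B_V^{\tau'}(x;G)$ and $b'\in B_V^\tau(x;G\oplus h\kappa)$. Adding the two approximate optimality conditions gives $h(\kappa_b-\kappa_{b'})\le\tau+\tau'<h$. Hence $\kappa_{b'}\ge\kappa_b$, and so $x^\top Ue_{b'}\ge x^\top Ue_b$. ∎

In particular, $f_M(x;G\oplus\alpha\kappa)$ is nondecreasing in $\alpha$ for $x\in X_\kappa$. Define $F_\kappa(G)=\max_{x\in X_\kappa}f_M(x;G)$. For $\tau>0$, Lemma A.2 also gives
$$v_M^\tau(G)\ge F_\kappa(G\oplus(-2\tau\kappa))-\tau.\tag{1}$$

### A.2 Few strategies are plausible

Put $D=m-1$ and $N_0=e^{m\lambda}$. Consider a nonempty polyhedron in $\mathbb R^D\times\mathbb R$ that contains no line, and a linear objective that is bounded above on it. Its *$h$-cap* is the projection onto $\mathbb R^D$ of the points whose objective value is within $h$ of the maximum.

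**Lemma A.3.** *Fix $J$ constraint normals in $\mathbb R^{D+1}$ and a number $\chi$. Let $\xi\in\mathbb R^D$ be Gaussian with any mean and covariance $\varsigma^2I$, where $0<\varsigma\le1$. There is a function $\Psi(\xi)$ with*
$$\mathbb E\Psi\le(4J)^{D+1}\big((2+\ln N_0)/\varsigma\big)^D$$
*and the following property. Take any right-hand sides for which the $h$-cap for the objective $(\xi,\chi)$ is defined, and any $h,q>0$ with $hq\ge1$. Then the number $N$ of points of $q^{-1}\mathbb Z^D$ in the cap satisfies $\min\{N,N_0\}\le(hq)^D\Psi$.*

*Proof.* Each basis of $D+1$ normals defines a simplicial cone with $D+1$ edge directions. Discard any direction whose projection onto $\mathbb R^D$ is zero. Scale the others so that their projections $w_i$ are unit vectors. The slope of the objective along direction $i$ is then $\eta_i=\xi^\top w_i+\text{const}$.

For a subset $I$ of these directions, let $\mathrm{vol}(w_I)$ be the $|I|$-dimensional volume of the parallelepiped spanned by $(w_i)_{i\in I}$, with $\mathrm{vol}(w_\emptyset)=1$. Define
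$$\Psi=2^D\sum_{\text{bases}}\ \sum_I\mathrm{vol}(w_I)\prod_{i\in I}\min\{N_0,1/|\eta_i|\}.$$

*Counting.* By linear programming duality, there are an optimal vertex and a basis of constraints tight at it whose normals contain the objective in their cone. The polyhedron lies in the corresponding simplicial cone at that vertex, and the objective is nonincreasing along every edge of this cone.

If some $|\eta_i|\le1/N_0$, the term $I=\{i\}$ gives $\Psi\ge N_0$, and we are done. Otherwise the cap lies in a translate of the zonotope $Z=\sum_i[0,h/|\eta_i|]w_i$, so $N\le q^D\mathrm{vol}(Z+[0,1/q]^D)$. The volume of a zonotope is the sum of the absolute determinants of all $D$-subsets of its generators. Therefore
$$N\le\sum_I\binom D{|I|}(hq)^{|I|}\,\mathrm{vol}(w_I)\prod_{i\in I}\frac1{|\eta_i|}\le(hq)^D\Psi.$$

*Expectation.* A Gaussian $\eta$ with any mean and standard deviation $\varsigma'\le1$ satisfies
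$$\mathbb E\min\{N_0,1/|\eta|\}\le1+\frac1{\varsigma'\sqrt{2\pi}}\int_{-1}^1\min\{N_0,1/|t|\}\,dt\le\frac{2+\ln N_0}{\varsigma'}.$$
Fix $I$ with $\mathrm{vol}(w_I)>0$, and order its elements. Let $d_i\le1$ be the distance from $w_i$ to the span of its predecessors. Given the preceding slopes, $\eta_i$ is Gaussian with standard deviation $\varsigma d_i$. Since $\prod_id_i=\mathrm{vol}(w_I)$, the term for $I$ has expectation at most $((2+\ln N_0)/\varsigma)^{|I|}$, and $|I|\le D$. There are at most $J^{D+1}$ bases, each with at most $2^{D+1}$ subsets. ∎

Let $N_j^M(G)=|\Gamma_j\cap Y_M^{\tau_{j+2}}(G)|$. The next lemma bounds this count uniformly along a line of shifts.

**Lemma A.4.** *For every $K$-type model $M$, every $0\le j\le S$ and every fixed $y\in\mathbb R^n$,*
$$\mathbb E\sup_{\theta\in\mathbb R}N_j^M(G\oplus\theta y)\lesssim1.$$

*Proof.* Let the types be $V_k$, with probabilities $p_k$. Put $\tau=\tau_{j+2}$ and $h=2\tau$. It suffices to count the points in a single $X_\kappa$. We identify $x\in\Delta_m$ with its first $D$ coordinates.

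Write $G=G^\perp+\zeta\kappa^\top$, where $\zeta=G\kappa/\|\kappa\|_2^2$. Then $c$, $\zeta$ and $G^\perp$ are independent. The entries of $\zeta$ are independent Gaussians with standard deviation $\sigma/\|\kappa\|_2\in[\sigma n^{-3/2},1]$. Under $G\oplus(\theta y+\alpha\kappa)$, the payoff vector of type $k$ at $x$ is
$$(V_k+G^\perp)^\top x+\beta\kappa+\theta y,\qquad\text{where }\beta=\alpha+\zeta^\top x.\tag{2}$$
Let $\mathcal B$ be the set of best-response profiles $\mathbf b=(b_1,\dots,b_K)$, with ties broken by index, that occur as $(x,\beta,\theta)$ varies. It depends on the perturbation only through $G^\perp$. Counting sign vectors gives $|\mathcal B|\le(Kn^2)^{m+1}$.

*Step 1: covering the plausible set by polytopes.* Fix $\theta$, and let $o=F_\kappa(G\oplus(\theta y-h\kappa))$. For $\mathbf b\in\mathcal B$, define
$$\varphi(x)=c^\top x+\sum_kp_kx^\top Ue_{b_k},$$
$$P=\{(x,\alpha):x\in X_\kappa\text{, and each }b_k\text{ maximizes (2)}\},$$
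$$Z_{\mathbf b}=\{x:(x,h)\in P,\ \varphi(x)\ge o-h\}.$$
Take $x\in X_\kappa\cap Y_M^\tau(G\oplus\theta y)$, and let $\mathbf b$ be its profile at $\alpha=h$. Lemma A.2 and (1) give
$$\varphi(x)\ge f_M^{+\tau}(x;G\oplus\theta y)-\tau\ge v_M^\tau(G\oplus\theta y)-\tau\ge o-h.$$
So the sets $Z_{\mathbf b}$ cover the plausible points of $X_\kappa$.

*Step 2: a dichotomy.* By monotonicity in $\alpha$, no point of $P$ has both $\alpha\le-h$ and $\varphi>o$. It follows that at least one of the following holds:

1. $\varphi\le o+h$ on $P\cap\{\alpha=h\}$.
2. $\alpha\ge-3h$ on $P\cap\{\varphi\ge o-h\}$.

Indeed, if both failed, the midpoint of two counterexamples would lie in $P$ and have $\alpha<-h$ and $\varphi>o$.

*Step 3: each nonempty $Z_{\mathbf b}$ lies in a random cap.* In case 1, $Z_{\mathbf b}$ lies in the $2h$-cap of $P\cap\{\alpha=h\}$ for the objective $\varphi$. Condition on $G$ and on the last entry $c_m$ of $c$. The constraint normals are then fixed, and the gradient of $\varphi$ in $x$ is $(c_i-c_m)_{i\le D}$ plus a constant.

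In case 2, $Z_{\mathbf b}$ lies in the $4h$-cap of $P\cap\{\varphi\ge o-h\}$ for the objective $-\alpha$. Use the coordinates $(x,\beta)$, and condition on $G^\perp$, $c$ and $\zeta_m$. By (2), the constraint normals are fixed. The objective is $\zeta^\top x-\beta$, with gradient $((\zeta_i-\zeta_m)_{i\le D},-1)$. The polyhedron contains no line, because $x$ is bounded and the objective is bounded above.

In both cases there are at most $m+2Kn$ constraints, and $\theta$ and $o$ enter only their right-hand sides. Lemma A.3 thus provides two random variables $\Psi^1_{\mathbf b}$ and $\Psi^2_{\mathbf b}$. They are defined regardless of which case occurs, and they do not depend on $\theta$. Their expectations given $G^\perp$ are $\lesssim1$. Since $|\Gamma_j|\le N_0$, for all $\theta$ we have
$$|\Gamma_j\cap Z_{\mathbf b}|\le(4hq_j)^D(\Psi^1_{\mathbf b}+\Psi^2_{\mathbf b}).$$
Here $1\le4hq_j\le32n^2(2m\Lambda+1)$. Summing over $\mathbf b$ and $\kappa$ completes the proof. ∎

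**Lemma A.5.** *For every model $M$ and $\tau>0$, we have $\mathbb E[\mathrm{OPT}_M-v_M^\tau]\lesssim\tau$, with a factor that does not depend on $K$. Moreover, for every $K$-type model $M'$,*
$$\mathbb E\big[(\mathrm{OPT}_M-v_M^\tau)N_j^{M'}\big]\lesssim\tau.$$

*Proof.* Since $\mathrm{OPT}_M=\max_\kappa F_\kappa$, inequality (1) gives
$$\mathrm{OPT}_M-v_M^\tau\le\tau+\sum_{\kappa\in\mathcal K_M}\big[F_\kappa(G)-F_\kappa(G\oplus(-2\tau\kappa))\big],$$
and every bracket is nonnegative. Fix $\kappa$, and write $G=G'\oplus\alpha\kappa$ with $G'$ orthogonal to $\mathbf 1\kappa^\top$. Given $(c,G')$, the density of $\alpha$ is at most $\sqrt m\,n^{3/2}/\sigma$. As a function of $\alpha$, $F_\kappa$ is nondecreasing and varies by at most $2$. So the bracket integrates over $\alpha\in\mathbb R$ to at most $4\tau$, and its conditional expectation is at most $4\tau\sqrt m\,n^{3/2}/\sigma$. This proves the first claim.

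For the second, bound $N_j^{M'}(G)$ by $\sup_\theta N_j^{M'}(G\oplus\theta\kappa)$ in the term for $\kappa$. This supremum depends only on $(c,G')$, so it factors out of the conditional expectation. Now apply Lemma A.4. ∎

### A.3 Proof of Theorem 3.1

Regard the quantities in Algorithm 1 as functions of $G$. Let $L^*=\max_\Gamma L$ and $H_i=\max\{Q_i,L^*\}$, so that $H_{S+1}=L^*$. With $x$ drawn by Algorithm 1, define for any model $M$
$$\mathrm{Err}_M=\mathbb E_x\big(f_M(x)-L(x)\big)^2,\qquad\psi_M=\gamma\,\mathrm{Err}_M+\frac{S+1}\gamma\sum_{j=0}^S|\mathcal T_j|.$$
Finally, let
$$W_M=\{0\}\cup\{\tau_j\kappa:1\le j\le S,\ \kappa\in\mathcal K_M\},\qquad\Phi_M(G)=\sum_{y\in W_M}\psi_M(G\oplus y).$$

**Lemma A.6.** *On $\mathcal G$, every model $M$ satisfies $v_M^{\tau_i}-H_{i+1}\le\Phi_M$ for all $0\le i\le S$.*

*Proof.* Write $H=H_{i+1}(G)$. Take any $x^\circ$ with $f^\circ:=f_M^{-\tau_i}(x^\circ;G)>H$. It suffices to show that $f^\circ-H\le\Phi_M(G)$.

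Choose $\kappa\in\mathcal K_M$ with $x^\circ\in X_\kappa$. For $j\ge i$, let $x^j$ be a point of $\Gamma_j$ nearest to $x^\circ$ in $\ell_1$. Put $G^i=G$, and $G^j=G\oplus\tau_j\kappa$ for $j>i$. From now on, let $j\ge i$ be the first level with $x^j\in\mathcal T_j(G^j)$. It exists because $\mathcal T_S=\Gamma_S$. We claim that
$$\delta:=f_M(x^j;G^j)-L(x^j;G^j)\ \ge\ (f^\circ-H)+g_j(x^j;G^j).\tag{3}$$

*Case $j=i$.* Lemma A.1 gives $f_M(x^i;G)\ge f^\circ+\tau_i/2$. Also $H\ge\max\{L(x^i),Q_{i+1}\}$. Together these give (3).

*Case $j>i$.* Lemmas A.1 and A.2 give
$$f_M(x^j;G^j)\ge f_M^{-\tau_j/2}(x^\circ;G^j)\ge f^\circ-\tau_j/2.\tag{4}$$
Recall that $\tau_{j+1}=2n\tau_j$ and $\tau_{i+1}\le\tau_j$. The shifts between $G$, $G^{j-1}$ and $G^j$ have oscillation at most $(n-1)\tau_j$, and $\Lambda\|x^j-x^{j-1}\|_1\le\tau_j$. So for every model $M'$, Lemma A.1 gives
$$f_{M'}(x^j;G^j)\le f_{M'}^{+\tau_{j+1}}(x^{j-1};G^{j-1})-n\tau_j,\tag{5}$$
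$$v_{M'}^{\tau_{j+1}}(G')\le v_{M'}^{\tau_{i+1}}(G)-n\tau_j\qquad\text{for }G'\in\{G^{j-1},G^j\}.\tag{6}$$

Draw $M'\sim\nu$. Since $x^{j-1}\notin\mathcal T_{j-1}(G^{j-1})$, with probability more than $3/4$ we have
$$f_{M'}^{+\tau_{j+1}}(x^{j-1};G^{j-1})<v_{M'}^{\tau_{j+1}}(G^{j-1}).$$
With probability at least $3/4$, we have $v_{M'}^{\tau_{i+1}}(G)\le Q_{i+1}(G)\le H$. Both events hold with probability more than $1/2$, and then (5) and (6) give $f_{M'}(x^j;G^j)\le H-\tau_j$. Hence $L(x^j;G^j)\le H-\tau_j$.

Taking quantiles in (6) also gives $Q_{j+1}(G^j)\le H-\tau_j$; for $j=S$ this is trivial. These two bounds and (4) give (3).

To finish, let $B=(S+1)|\mathcal T_j(G^j)|/\gamma$. Under $G^j$, the point $x^j$ has probability at least $1/(\gamma(B+g_j))$, and $g_j\le\delta$ by (3). Therefore
$$\gamma\,\mathrm{Err}_M(G^j)\ge\frac{\delta^2}{B+\delta}\ge\delta-B.$$
Thus $f^\circ-H\le\delta\le\psi_M(G^j)\le\Phi_M(G)$. ∎

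*Proof of Theorem 3.1.* The event $\mathcal G^c$ contributes $\lesssim1/T\le1/\gamma$. On $\mathcal G$, split the regret as
$$\big(\mathrm{OPT}_{M^*}-v_{M^*}^{\tau_0}\big)+\big(v_{M^*}^{\tau_0}-L^*\big)+\big(L^*-L(x)\big)+\big(L(x)-f_{M^*}(x)\big).\tag{7}$$
Let $\mathcal E=\mathbb E(f_M(x)-f_{M^*}(x))^2$. At each $x$, at least half of the belief is as far from $f_{M^*}(x)$ as the median is. Hence
$$\mathbb E\,\mathrm{Err}_{M^*}\le2\mathcal E,\qquad\mathbb E\,\mathbb E_{M\sim\nu}\mathrm{Err}_M\le2\mathcal E+4\mathcal E=6\mathcal E.\tag{8}$$
For $j<S$, the definition of $\mathcal T_j$ gives $|\mathcal T_j|\le4\,\mathbb E_{M\sim\nu}N_j^M$. Also $|\Gamma_S|\lesssim1$. By Lemma A.4, $\mathbb E|\mathcal T_j|\lesssim1$ for all $j$.

*First and last terms.* By Lemma A.5, the first term has expectation $\lesssim\tau_0\le1/T$. By AM–GM and (8), the last has expectation at most $1/(4\gamma)+2\gamma\mathcal E$.

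*Second term.* For $1\le i\le S$, at least a quarter of the belief has $v_M^{\tau_i}\ge Q_i$. Lemma A.6 then gives
$$H_i-H_{i+1}\le[Q_i-H_{i+1}]_+\le4\,\mathbb E_{M\sim\nu}\Phi_M.$$
Apply Lemma A.6 to $M^*$ with $i=0$, and telescope:
$$v_{M^*}^{\tau_0}-L^*\le\Phi_{M^*}+4S\,\mathbb E_{M\sim\nu}\Phi_M.$$

It remains to undo the shifts. Fix $M$ and $y\in W_M$; neither depends on $(c,G)$. Let $a=\sqrt m\|y\|_2/\sigma\le1/(\sqrt m\lambda)$. The log-likelihood ratio of the law of $G\oplus y$ to that of $G$, evaluated at $G\oplus y$, is distributed as $N(a^2/2,a^2)$. It exceeds $1$ with probability at most $e^{-m\lambda^2/8}$. Since $\mathrm{Err}_M\le4$, we have $0\le\psi_M\le e^{2m\lambda}$. Therefore
$$\mathbb E\,\psi_M(G\oplus y)\le e\,\mathbb E\,\psi_M(G)+1/T.$$
Using $|W_M|\lesssim1$, (8) and $\mathbb E|\mathcal T_j|\lesssim1$, the second term contributes $\lesssim1/\gamma+\gamma\mathcal E$.

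*Third term.* Only step 3 of Algorithm 1 contributes. On $\mathcal G$ we have $L^*-L(x)\le\Lambda$, so level $S$ contributes at most $2\Lambda|\Gamma_S|/(\gamma\tau_S)\lesssim1/\gamma$.

For $j<S$, we have $L^*-L(x)\le[L^*-Q_{j+1}]_++g_j(x)$ and $g_j(x)\ge\tau_j/2$. So level $j$ contributes at most
$$\frac{|\mathcal T_j|}\gamma\Big(1+\frac{2[L^*-Q_{j+1}]_+}{\tau_j}\Big).$$
At least half of the belief has $\mathrm{OPT}_M\ge L^*$, and at least three quarters has $v_M^{\tau_{j+1}}\le Q_{j+1}$. Hence
$$[L^*-Q_{j+1}]_+\le4\,\mathbb E_{M\sim\nu}\big[\mathrm{OPT}_M-v_M^{\tau_{j+1}}\big].$$
The second part of Lemma A.5 now gives $\mathbb E\big[|\mathcal T_j|\,[L^*-Q_{j+1}]_+\big]\lesssim\tau_{j+1}\lesssim\tau_j$. So the third term contributes $\lesssim1/\gamma$.

Adding the four bounds and taking $C_1$ large enough proves the theorem. ∎

### A.4 Regret bounds

For $p\in\Delta_K$, define
$$\bar R(\mathbf u)=\mathbb E\sum_t\big[\mathrm{OPT}_{M(\mathbf u,p,z_t)}-f_t(x_t)\big],$$
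where the algorithm is run in the game $\mathbf u$. In Section 3.1, $R(T)=\bar R(\mathbf u)$ with $p=p^*$. When the contexts are i.i.d. and the types are fixed in advance, the same holds with $p$ equal to the empirical type distribution.

**Lemma A.7.** *Let $\mathbf u^\circ$ be within $\varepsilon$ of $\mathbf u$. If an algorithm plays in $\Gamma$ and uses only $(s_t,x_t,r_t)_t$, then $\bar R(\mathbf u)\le\bar R(\mathbf u^\circ)+A$. This holds for any number of types.*

*Proof.* Fix $x\in\Gamma$ and two follower actions. The arriving follower's payoff difference between them is Gaussian with standard deviation at least $\sigma/\sqrt m$. It lies in $[-2\varepsilon,2\varepsilon]$ with probability at most $2\varepsilon\sqrt m/\sigma$. If this happens for no $x$ and no pair of actions, the follower's response is the same in both games.

We can therefore couple the two runs, including the signs $r_t$, so that they coincide except with probability $T(2|\Gamma|n^2\varepsilon\sqrt m/\sigma+\varepsilon)\le T^{-2}$. The exceptional event contributes $O(\sqrt m)$ in total. When the runs coincide, the leader's total utility differs by at most $\varepsilon T\le1$.

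Finally, $2\varepsilon\le\tau_0$, so best responses in $\mathbf u^\circ$ are $\tau_0$-best responses in $\mathbf u$. This gives $\mathrm{OPT}_{M(\mathbf u^\circ,p,z)}\ge v^{\tau_0}_{M(\mathbf u,p,z)}$. By Lemma A.5, the benchmark falls by $\lesssim T\tau_0\le1$. ∎

We may thus assume that the true game $\mathbf u^*$ lies in $\mathcal F$. We may also assume that $\Xi\le T$, and that $\ln(3|\mathcal F||\Pi|)\le T$ in Theorem 3.3, since the bounds are trivial otherwise.

*Proof of Theorem 3.2.* For $h\in\mathcal F\times\mathcal P$, let
$$d_t(h)=f_{M(h,z_t)}(x_t)-f_{M(\mathbf u^*,p^*,z_t)}(x_t)\in[-2,2].$$
The squared loss of $h$ exceeds that of the true model by $X_t(h)=d_t(h)^2-2d_t(h)\eta_t$, where $\eta_t$ is $r_t$ minus its conditional mean. Hoeffding's lemma gives
$$\mathbb E\big[e^{-X_t(h)/4}\mid\text{past},s_t,x_t\big]\le e^{-d_t(h)^2/8}\le1-d_t(h)^2/12.$$
Choose $h^\circ=(\mathbf u^*,p)$ with $\|p-p^*\|_1\le K/T$. Jensen's inequality and telescoping of the update give
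$$\frac1{12}\sum_t\mathbb E\,\mathbb E_{h\sim\rho_t}d_t(h)^2\le-\mathbb E\ln\mathbb E_{h\sim\rho_1}e^{-\sum_tX_t(h)/4}\le\Xi+\frac14\sum_t\mathbb E\,d_t(h^\circ)^2\le\Xi+\frac K2.$$
The belief in round $t$ is fixed before $(c_t,G_t)$ is drawn. Summing Theorem 3.1 over the rounds yields $\bar R\le AT/\gamma+O(A\gamma\Xi)=O(A\sqrt{T\Xi})$. ∎

*Proof of Theorem 3.3.* Let $\mathcal H=\mathcal F\times\Pi$ and $\gamma=\sqrt{T/\ln(3|\mathcal H|)}$. The algorithm maintains a distribution $\rho$ on $\mathcal H$ with full support, initially uniform.

Fix $\rho$ and the context $z$. A *rule* consists of two maps. The first sends $(c,G)$ to a distribution over $x\in\Gamma$. The second sends $(c,G,x,r)$ to a new distribution $\rho'$ on $\mathcal H$, bounded away from zero. For $h=(\mathbf u,\pi)$ and $k\in[K]$, the *cost* of the rule is
$$\mathbb E\Big[f_{M(\mathbf u,e_k,z)}(\pi(s))-f_{M(\mathbf u,e_k,z)}(x)-4A\gamma\ln\frac{\rho'(h)}{\rho(h)}\Big],$$
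where $r$ is generated by type $k$ of the game $\mathbf u$.

We first show that for every distribution $\omega$ on $\mathcal H\times[K]$, some rule has average cost less than $2A/\gamma$. Let $M_h=M(\mathbf u,\omega(\cdot\mid h),z)$. This is a $K$-type model. Draw $x$ from Algorithm 1, with the law of $M_h$ as the belief. Given $h$, the comparator's expected payoff is at most $\mathbb E\,\mathrm{OPT}_{M_h}$. Averaging Theorem 3.1 over $M^*=M_h$ therefore bounds the average regret by
$$\frac A\gamma+2A\gamma\,\mathbb E\,\mathrm{Var}_h\big(f_{M_h}(x)\big)\le\frac A\gamma+4A\gamma\,I(h;r\mid c,G,x).$$
The last step is Pinsker's inequality, since the sign $r$ has conditional mean $f_{M_h}(x)-c^\top x$.

Let $\rho'$ be $(1-\delta)$ times the posterior of $h$ under $\omega$, plus $\delta\rho$. Since $(c,G,x)$ is independent of $h$,
$$\mathbb E\ln\frac{\rho'(h)}{\rho(h)}\ge I(h;r\mid c,G,x)+\mathrm{KL}(\omega_{\mathcal H}\|\rho)+\ln(1-\delta),$$
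where $\omega_{\mathcal H}$ is the marginal of $h$. For small $\delta>0$, the average cost is less than $2A/\gamma$.

The cost vectors lie in the finite-dimensional space $\mathbb R^{\mathcal H\times[K]}$. Their convex hull must meet the orthant $(-\infty,2A/\gamma)^{\mathcal H\times[K]}$. Otherwise a separating hyperplane would give an $\omega$ that contradicts the previous paragraph. So some finite mixture of rules has cost less than $2A/\gamma$ for every $(h,k)$. The inequalities are strict, so the mixture can be taken from a fixed countable dense family, and hence chosen measurably in $(z,\rho)$.

In each round, the algorithm draws a rule from this mixture, plays $x$, and replaces $\rho$ by $\rho'$. Apply the cost bound with $h=(\mathbf u^*,\pi)$ and $k=k_t$, and sum over $t$. The logarithms telescope, which leaves
$$R(T,\pi)\le2AT/\gamma+4A\gamma\ln|\mathcal H|.\qquad∎$$

*Proof of Corollary 3.4.* For each $(\mathbf u,p)\in\mathcal F\times\mathcal P$, include in $\Pi$ a policy that maximizes $f_{M(\mathbf u,p,z)}$ for every $s$. The empirical type distribution lies in $\mathcal P$, so $\bar R=R(T,\pi)$ for some $\pi\in\Pi$. Now apply Theorem 3.3 and Lemma A.7. ∎

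*Proof of Theorem 3.6.* Define $\lambda$, $A$, $\varepsilon$ and $\lesssim$ with $K=1$. By Lemma A.7, we may assume that every utility function lies in an $\varepsilon$-net $\mathcal V$ with $\ln|\mathcal V|\lesssim d$. Let $\delta=T^{-1/(m+3)}$, and let $j\le S$ be the largest level with $\tau_j\le\delta$. Then $|\Gamma_j|\lesssim\delta^{-(m-1)}$.

For a given context, let $M$ be the model that is uniform over the $T$ followers. On $\mathcal G$, Lemma A.1 gives $\max_{\Gamma_j}f_M\ge v_M^{\tau_j}$. By Lemma A.5, restricting play to $\Gamma_j$ costs $\lesssim\delta$ per round.

Now sample $N=\lceil\delta^{-2}\rceil$ of the followers uniformly with replacement, and let $\hat M$ be their empirical model. For every $s$, Hoeffding's maximal inequality gives
$$\mathbb E\max_{\Gamma_j}|f_{\hat M}-f_M|\le\sqrt{2\ln(2|\Gamma_j|)/N}\lesssim\delta.$$
So for some fixed sample, the policy that maximizes $f_{\hat M}$ over $\Gamma_j$ loses $\lesssim\delta$ per round in expectation. This policy belongs to a known class $\Pi$ of size at most $|\mathcal V|^{N+1}$.

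EXP4 (Auer et al., 2002) has regret $O(\sqrt{TB\ln|\Pi|})$ with $B$ arms and rewards in $[0,1]$. Run it on the rounds in $\mathcal G$, with arms $\Gamma_j$ and rewards $(c_t^\top x_t-\min_ac_t(a)+r_t+1)/\Lambda$. The total regret is
$$\lesssim\delta T+\sqrt{Td\,\delta^{-(m+1)}}\lesssim\sqrt d\,T^{1-1/(m+3)}.\qquad∎$$

## B Appendix for Section 4: Lower bounds

When $m=2$, we identify a strategy with the probability $x\in[0,1]$ of the first action. With i.i.d. followers, $R(T)$ is the expected sum of the nonnegative terms $\mathrm{OPT}_{M^*}-f_{M^*}(x_t)$.

*Proof of Theorem 4.1(a).* Let the contexts be uniform on $\mathcal Z=\{e_1,\dots,e_d\}$, so that every function of the context is linear. Let $\delta=0.08\sqrt{d/T}$. The leader's utility is $\mathbb 1\{b=1\}-\frac12\mathbb 1\{a=1\}$.

A follower with *threshold* $\theta$ has utility $(\mathbb 1\{a=1\}-\theta)/2$ for action $1$, and the negative of this for action $2$. He plays action $1$ exactly when $w(x)\ge\theta$, where
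$$w(x)=x+(x,1-x)\,G(e_1-e_2).$$
The three types have probabilities $\frac12-\delta$, $\delta$ and $\frac12$. In context $e_i$ their thresholds are $\frac12$, $\theta_i$ and $2$. The $\theta_i$ are independent and uniform on $\{\frac12,\frac12+\delta\}$.

With probability bounded below by an absolute constant, all six entries of $(c,G)$ are at most $0.01$ in absolute value. On this event $|w(x)-x|\le0.02$, and raising $w$ costs the leader between $0.4$ and $0.6$ per unit. There are two cases.

- If $\theta_i=\frac12$, every strategy with $w\ge\frac12+\delta$ loses at least $0.4\delta$ relative to $w=\frac12$.
- If $\theta_i=\frac12+\delta$, every strategy with $w<\frac12+\delta$ loses at least $0.4\delta$ relative to $w=\frac12+\delta$. For $w\ge\frac12$, the loss is at least $\delta-0.6\delta$. For $w<\frac12$, the payoff is at most $0.01$, compared with at least $0.19$.

Changing $\theta_i$ affects the feedback only in context $e_i$. There it can only change the probability of action $1$ from $\frac12$ to $\frac12-\delta$. The KL divergence between the two runs is thus at most $4\delta^2T/d<0.03$, and their total variation distance is at most $1/8$.

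Hence, given the current side information, the leader is on the wrong side of $\frac12+\delta$ with probability at least $7/16$. Every round has expected regret $\Omega(\delta)$, for a total of $\Omega(\sqrt{dT})$. ∎

*Proof of Theorem 4.1(b) and (c).* In both parts the leader receives $1$ if the follower plays action $1$, and $0$ otherwise. We construct at least $2T$ games, with pairwise disjoint regions $N_i\subseteq\Delta_m$, and a threshold $\eta\le1/16$. Suppose that all entries of the perturbation are smaller than $\eta$ in absolute value. Our construction ensures that in game $i$, any play outside $N_i$ has regret at least $1/3$ and produces feedback according to a null rule that does not depend on $i$.

This suffices. By a Gaussian tail bound, the stated values of $\sigma$ make all entries in all $T$ rounds smaller than $\eta$ with probability at least $0.99$. An algorithm run against the null rule visits at most $T$ regions. So for a uniformly random $i$, it misses $N_i$ with probability at least $1/2$. When both events occur, the run in game $i$ can be coupled to equal the null run, and its regret is at least $T/3$.

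*Part (b).* Let $\eta=1/(16T)$, and let $\theta_i=(8i-4)\eta$ for $i\in[2T]$. Game $i$ has two equally likely types. Their unperturbed payoff differences between actions $1$ and $2$ are $x-\theta_i+2\eta$ and $\theta_i-x+2\eta$. The perturbation changes these by less than $2\eta$. At $x=\theta_i$, both types play action $1$. Outside $N_i=(\theta_i-4\eta,\theta_i+4\eta)$, exactly one does, so the observed action is a fair coin.

*Part (c).* Let $\eta=1/(4m^2)$. Index the games by the sets $I\subseteq[m]$ of size $m/2$, and write $x(I)=\sum_{a\in I}x_a$. The follower's unperturbed payoff from action $1$ is $\frac2mx(I)+2\eta$. His other $m+1$ actions pay $x_1,\dots,x_m$ and $2/m$. The null rule reports the best of these other actions under the current perturbation.

Action $1$ is the unique best response to the uniform distribution on $I$. It can be a best response only in
$$N_I=\{x:x(I)\ge1-2m\eta,\ \|x\|_\infty\le2/m+4\eta\}.$$
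If $x\in N_I\cap N_{I'}$ with $I\ne I'$, then
$$1-4m\eta\le x(I\cap I')\le(m/2-1)(2/m+4\eta)<1-2/m+2m\eta.$$
This would give $2/m<6m\eta=3/(2m)$, which is false. So the regions are disjoint. ∎
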